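# Fast-forwarding centralized gradient methods over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds a time-varying network needs to reproduce $N$ iterates of a centralized method on a smooth convex objective. Calling a consensus subroutine after every step costs at least one mixing time $\chi$ per step. We show that far fewer rounds can suffice. For Nesterov's method with step $1/L$ and momentum $\beta$, the optimal number of rounds at small accuracy $\varepsilon$ is of order $\chi N\omega$, where $\omega^4+(1-3\beta)\omega^2=\ln(1/\varepsilon)/N$. Up to logarithms, the cost is $\chi N^{1/2}$ for $\beta<1/3$, including gradient descent, $\chi N^{3/4}$ for $\beta=1/3$, and $\chi N$ for $\beta>1/3$.

## 1 Introduction

Consider the problem
$$f(x)=\frac1n\sum_{i=1}^n f_i(x)\to\min_{x\in\mathbb R^d},\tag{1}$$
where $f$ is convex and $L$-smooth, and $f_i$ is known only to node $i$ of a network whose links change over time. A server with access to $f$ could start from $x^{-1}=x^0=0$ and run
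$$y^k=x^{k-1}+\beta(x^{k-1}-x^{k-2}),\qquad x^k=y^k-\tfrac1L\nabla f(y^k),\qquad k=1,\dots,N.\tag{2}$$
This is gradient descent for $\beta=0$ and Nesterov's method with constant momentum for $\beta\in(0,1]$.

Rogozin, Lukoshkin, Gasnikov, Kovalev and Shulgin [1] approach (1) by imitating the server. They explain the idea on gradient descent and then apply it to an accelerated scheme. After each step, the nodes gossip until they nearly agree. This raises the following question.

> How many communication rounds does it take to reproduce the iterates of the centralized method?

Each step depends on the previous one and needs a new average over the network, so one mixing time per step looks unavoidable. We show that this is true only when $\beta>1/3$. Our method treats the whole trajectory as one unknown and applies an accelerated iteration to the equation that defines it.

### 1.1 Related work

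Multi-step consensus is used in [1, 2, 3]. Let $\kappa_l$ and $\kappa_g$ be the local and global condition numbers, and let $L_l$ be the local smoothness constant. Finding the minimizer over a time-varying network takes $\Theta(\chi\sqrt{\kappa_l}\ln(1/\varepsilon))$ rounds [4, 5]. In global terms, [1] gives $O(\chi\sqrt{\kappa_g}\ln^2(1/\varepsilon))$, and Yarmoshik and Klimenko [6] prove the lower bound $\Omega(\chi\sqrt{\kappa_g}\ln(L_l/L)\ln(1/\varepsilon))$. General conversions of centralized methods into decentralized ones appear in [7, 8, 9]. These results concern the limit of a method, not its trajectory.

For quadratic $f$, gradient descent can be fast-forwarded because $t^N$ is approximated on $[0,1]$ by a polynomial of degree $O(\sqrt{N\ln(1/\varepsilon)})$ [10, 11]. This is the closest earlier result that we know, and its proof requires linearity. Nonlinear trajectories can be computed by Picard iteration or waveform relaxation [12, 13], with a number of passes linear in the time horizon.

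We borrow several tools. Exponentially weighted norms are standard in waveform relaxation. Our reflection step comes from Peaceman–Rachford splitting [14]. Acceleration in the presence of an added monotone operator goes back to [15], and our potential is modeled on those for the triple momentum method and its relatives [16, 17]. Averages are tracked as in [18]. The lower bound splits a chain between distant nodes [19, 20], and the use of exponentially growing neighborhoods to gain $\ln(L_l/L)$ follows [6].

The threshold $1/3$ has a classical meaning. The two-step formula associated with (2) is A-stable exactly when $\beta\le1/3$, and at $\beta=1/3$ it is the backward differentiation formula BDF2. Dahlquist [21] related A-stability to nonlinear stability. Instability of Nesterov's accelerated method on convex functions was shown in [22].

### 1.2 Summary of contributions

Put $\ell=\ln(1/\varepsilon)$ and let $\omega$ be the positive root of
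$$\omega^4+(1-3\beta)\,\omega^2=\ell/N.\tag{3}$$
For $e^{-N}\le\varepsilon\le N^{-9}$, we prove that reproducing (2) takes
$$\Theta\big(\chi\ln(2L_l/L)\cdot N\omega\big)$$
rounds (Theorems 3.3 and 3.4). The constants are absolute, so the formula also describes the crossover near $\beta=1/3$. For fixed $\beta$ it reads as follows.

| Momentum | Order of $N\omega$ |
|---|---|
| $0\le\beta<1/3$ | $N^{1/2}\ell^{1/2}$ |
| $\beta=1/3$ | $N^{3/4}\ell^{1/4}$ |
| $1/3<\beta\le1$ | $N$ |

The first row extends the polynomial approximation bound from quadratics to all smooth convex functions. The other two rows are nonlinear effects (Proposition 4.3). For strongly convex $f$, the entire gradient descent trajectory costs no more rounds, in the worst case, than its limit alone.

The resource we optimize is the number of rounds. The algorithm pays for them with longer messages and more local gradient evaluations.

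## 2 Trajectory framework

In this section we compute the trajectory on one machine from a small number of gradient batches. Dividing all functions by $L$, we assume $L=1$ here, in the algorithm and in all proofs.

### 2.1 Preliminaries

Fix $\rho\in(0,1)$. On $\mathcal H=(\mathbb R^d)^N$ define
$$\langle u,v\rangle=\sum_{k=1}^N\rho^{2k}\langle u^k,v^k\rangle,\qquad \Phi(y)=\sum_{k=1}^N\rho^{2k}f(y^k).$$
In this inner product, $\Phi$ is convex and $1$-smooth, and $\nabla\Phi(y)=(\nabla f(y^k))_k$.

A real power series $D(\zeta)=\sum_jD_j\zeta^j$, convergent in the unit disc, acts on $\mathcal H$ by $(Dv)^k=\sum_{j<k}D_jv^{k-j}$. Let $x_*$ and $y_*$ be the sequences generated by (2). They satisfy
$$g_*=\nabla\Phi(y_*),\qquad x_*=y_*-g_*,\qquad Dx_*=-g_*\tag{4}$$
with $D(\zeta)=(1-\zeta)(1-\beta\zeta)$.

Call $(\rho,\theta,r)$ *admissible* for $D$ if $0<r\le\theta\le1$ and
$$\operatorname{Re}D(\zeta)\ge\frac r{2\theta}\big(\theta^2+|D(\zeta)|^2\big)\qquad\text{for }|\zeta|=\rho.\tag{5}$$
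The weights distort distances by up to $\rho^{-N}$, so we want $\rho$ close to $1$. The role of $1/3$ is visible in the identity
$$\operatorname{Re}D(e^{i\varphi})=(1-\cos\varphi)(1-\beta-2\beta\cos\varphi).$$

### 2.2 Accelerated iteration for the trajectory

Let $Q=(\theta-D)(\theta+D)^{-1}$. Given a list $g=(g_0,\dots,g_M)$ of elements of $\mathcal H$, set $y_0=z_0=0$ and
$$y_t=(1-\theta)(y_{t-1}-g_{t-1})+Qz_{t-1},\qquad z_t=Qz_{t-1}-2g_t,\qquad t=1,\dots,M.\tag{6}$$
Define $X(g)=(\theta+D)^{-1}z_M$. Since $y_t$ depends only on $g_0,\dots,g_{t-1}$, there is a unique list $g^\circ$ with $g_t=\nabla\Phi(y_t)$ for all $t$. It is computed from $M+1$ batches of gradients.

**Lemma 2.1.** *If (4) holds and $(\rho,\theta,r)$ is admissible for $D$, then*
$$\|X(g^\circ)-x_*\|\le16\,r^{-3}e^{-rM/2}\,\|\nabla\Phi(0)\|.$$

*Proof.* Extend $v\in\mathcal H$ by zeros, apply Parseval's identity on $|\zeta|=\rho$, and discard the entries of $Dv$ beyond $N$. Then (5) gives
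$$\langle Dv,v\rangle\ge\frac r{2\theta}\big(\theta^2\|v\|^2+\|Dv\|^2\big).\tag{7}$$
Hence $\theta+D$ is invertible and $\|(\theta+D)^{-1}\|\le1/\theta$. Moreover,
$$\|(\theta-D)v\|^2=\|(\theta+D)v\|^2-4\theta\langle Dv,v\rangle\le(1-r)\|(\theta+D)v\|^2,$$
so $\|Q\|^2\le1-r$.

For $y\in\mathcal H$, write $\tilde g=\nabla\Phi(y)-g_*$ and $\tilde x=y-\nabla\Phi(y)-x_*$, and let
$$\psi(y)=\Phi(y)-\Phi(y_*)-\langle g_*,y-y_*\rangle-\tfrac12\|\tilde g\|^2.$$
The standard inequality $\Phi(y')\ge\Phi(y)+\langle\nabla\Phi(y),y'-y\rangle+\frac12\|\nabla\Phi(y')-\nabla\Phi(y)\|^2$ rearranges to
$$\psi(y')\ge\psi(y)+\langle\tilde g,\tilde x'-\tilde x\rangle.\tag{8}$$
Taking either point equal to $y_*$ gives
$$0\le\psi(y)\le\langle\tilde g,\tilde x\rangle.\tag{9}$$

Put $z_*=(\theta+D)x_*=\theta x_*-g_*$. Then $Qz_*=\theta x_*+g_*$, so $(y_*,g_*,z_*)$ is stationary for (6). With $\tilde z_t=z_t-z_*$, we obtain
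$$Q\tilde z_{t-1}-\tilde g_t=\tilde x_t-(1-\theta)\tilde x_{t-1}.$$
Using (8) and (9),
$$\begin{aligned}\|\tilde z_t\|^2&=\|Q\tilde z_{t-1}\|^2-4\theta\langle\tilde g_t,\tilde x_t\rangle-4(1-\theta)\langle\tilde g_t,\tilde x_t-\tilde x_{t-1}\rangle\\&\le(1-r)\|\tilde z_{t-1}\|^2-4\psi(y_t)+4(1-\theta)\psi(y_{t-1}).\end{aligned}$$
Since $r\le\theta$, the potential $V_t=\|\tilde z_t\|^2+4\psi(y_t)$ satisfies $V_t\le(1-r)V_{t-1}$.

It remains to bound $V_0$. Let $Z^2=\theta^2\|x_*\|^2+\|g_*\|^2$. At $y=0$, inequality (9) gives $\langle g_*-g_0,x_*+g_0\rangle\ge0$. Together with (7),
$$\frac r{2\theta}Z^2\le-\langle g_*,x_*\rangle\le\|g_0\|\big(\|g_*\|+\|x_*\|\big)\le\frac{2Z}\theta\|g_0\|.$$
Thus $Z\le4\|g_0\|/r$. Also $V_0\le\|z_*\|^2+2\|y_*\|^2\le16Z^2/\theta^2$. The claim follows from $\|X(g^\circ)-x_*\|\le\sqrt{V_M}/\theta$. ∎

## 3 Algorithm and results

Each node keeps an estimate of the whole list $g^\circ$. These estimates form the rows of a matrix $\mathbf U$.

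**Algorithm 1.** Decentralized fast-forwarding

*Require:* $\theta$, integers $M,J,T$, and $\mathbf U^0=\mathbf G^0=0$.

For $j=0,\dots,J-1$:

1. Node $i$ substitutes its row of $\mathbf U^j$ for $g$ in (6) and computes $y_0,\dots,y_M$.
2. Node $i$ sets its row of $\mathbf G^{j+1}$ to $(\nabla f_i(y_t^k))_{t,k}$.
3. $\mathbf U^{j+1}=\operatorname{Consensus}(\mathbf U^j+\mathbf G^{j+1}-\mathbf G^j,\,T)$.

*Output at node $i$:* $(x_i^1,\dots,x_i^N)=X(\text{row }i\text{ of }\mathbf U^J)$.

### 3.1 Consensus

The subroutine $\operatorname{Consensus}(\cdot,T)$ multiplies its argument by the mixing matrices of the next $T$ rounds. We use the network model of [1].

**Assumption 3.1.** The matrix $\mathbf W^q$ of round $q$ has nonzero off-diagonal entries only on the edges of that round. Its rows and columns sum to one. There are an integer $\tau\ge1$ and $\lambda\in(0,1)$ such that
$$\big\|\mathbf W^{q+\tau-1}\cdots\mathbf W^q-\tfrac1n\mathbf 1\mathbf 1^\top\big\|_2\le1-\lambda\qquad\text{for all }q.$$

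We write $\chi=\tau/\lambda$ and take $T=\tau\lceil\lambda^{-1}\ln8\rceil$. One call then preserves the average row and reduces the deviation from it by a factor of at least $8$.

### 3.2 Complexity result for Algorithm 1

**Assumption 3.2.** The function $f$ is convex and $L$-smooth. Each $\nabla f_i$ is $L_l$-Lipschitz, where $L_l\ge L$. For some $R>0$,
$$\|\nabla f(0)\|\le LR,\qquad\frac1n\sum_i\|\nabla f_i(0)\|^2\le L_l^2R^2.$$

The local functions need not be convex, and the algorithm does not use $R$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. Let $N\ge2$, $\beta\in[0,1]$ and $e^{-N}\le\varepsilon\le1/N$, and define $\omega$ by (3). With suitable $\theta$, $M=O(N\omega)$ and $J=O(M\ln(2L_l/L))$, Algorithm 1 reproduces the iterates (2) with*
$$\frac1n\sum_{i=1}^n\sum_{k=1}^N\|x_i^k-x^k\|^2\le\varepsilon^2R^2\tag{10}$$
*in $O(\chi\ln(2L_l/L)\,N\omega)$ communication rounds. All constants are absolute.*

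The proof is in Appendix A. A message holds $(M+1)N$ vectors of $\mathbb R^d$, and each node evaluates $J(M+1)N$ gradients.

### 3.3 Lower bound

We use the standard linear-span model, as in [6]. Each node holds a subspace of $\mathbb R^d$, initially $\{0\}$. Between rounds it may, any number of times, add $\nabla f_i(x)$ for a point $x$ of its subspace. In a round it adds the subspaces of its neighbors. Its output must lie in its subspace. Local computation and message length are unlimited, and Algorithm 1 belongs to this model.

**Theorem 3.4.** *There are absolute constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$, $\beta\in[0,1]$, $e^{-N}\le\varepsilon\le N^{-9}$, $L_l\ge4L$, $\tau\ge1$ and $\lambda\le1/20$. Then there are a network and strongly convex functions $f_i$ satisfying Assumptions 3.1 and 3.2 such that, after at most*
$$c_0\,\chi\ln(2L_l/L)\,N\omega$$
*rounds of any linear-span algorithm, every node's output is farther than $\varepsilon R$ from $x^N$.*

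The proof is in Appendix B. Note that it is already hard to produce the last iterate at a single node.

## 4 Consequences and comparisons

**Corollary 4.1.** *Under Assumptions 3.1 and 3.2, let $f$ be $\mu$-strongly convex with minimizer $x^{\rm opt}$, where $\|x^{\rm opt}\|\le R$. Let $\kappa_g=L/\mu$ and $\varepsilon\le1/(2\kappa_g)$. Then all iterates $x^k$, $k\ge1$, of gradient descent can be reproduced, each with root mean square error at most $\varepsilon R$, in*
$$O\big(\chi\sqrt{\kappa_g}\,\ln(2L_l/L)\ln(1/\varepsilon)\big)$$
*rounds.*

*Proof.* Apply Theorem 3.3 with $\beta=0$, $N=\lceil\kappa_g\ln(4/\varepsilon)\rceil$ and accuracy $\min\{\varepsilon/2,1/N\}$. For $k>N$ we have $\|x^k-x^N\|\le2e^{-N/\kappa_g}R\le\varepsilon R/2$. ∎

This matches the lower bound of [6] for finding the minimizer alone.

For shorter steps the cost is governed by their total length, and the objective may change from step to step.

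**Proposition 4.2.** *Let $x^k=x^{k-1}-\gamma\nabla f^k(x^{k-1})$ with $x^0=0$ and $0<\gamma\le1/L$. Suppose that Assumption 3.1 holds, each $f^k=\frac1n\sum_if_i^k$ satisfies Assumption 3.2, and node $i$ can query every $f_i^k$. For $N\ge2$ and $\varepsilon\le1/N$, guarantee (10) is achieved in*
$$O\big(\chi\ln(2L_l/L)\,(\sqrt{\gamma LN\ell}+\ell)\big)$$
*rounds.*

The proof is in Appendix A.3. The proposition covers stochastic gradient descent on smooth convex losses with minibatches drawn in advance. It also covers the Langevin algorithm with a shared seed, since the noise is a linear term in $f^k$.

Finally, the transition at $1/3$ cannot be seen on quadratics.

**Proposition 4.3.** *Fix $\beta<1$, let $f$ be a quadratic satisfying Assumption 3.2, and let $e^{-N}\le\varepsilon\le1/N$ with $N\ge2$. Then $x^N$ can be computed to accuracy $\varepsilon R$ from $O_\beta(\sqrt{N\ell})$ gradients of $f$.*

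*Proof.* We have $x^N=-P_N(\nabla^2f)\nabla f(0)$, where the polynomials $P_k$ satisfy
$$\sum_kP_k(a)\zeta^k=\frac{\zeta}{(1-\zeta)(1-z_1\zeta)(1-z_2\zeta)}$$
and $z_1,z_2$ are the roots of $z^2=(1-a)((1+\beta)z-\beta)$. For $a\in(0,1]$ both roots lie in the open unit disc. Near $a=0$, one is close to $\beta$ and the other equals $1-a/(1-\beta)+O(|a|^2)$.

On the ellipse $a=\frac12(1-\cos(\varphi+i\vartheta))$ with $\vartheta\le1$, we have $\operatorname{Re}a\ge-\vartheta^2$ and $|\operatorname{Im}a|\le\vartheta$. So for $\vartheta\le\vartheta_0(\beta)$ both roots have modulus at most $1+O(\vartheta^2)$, and $|P_N|\le N^2e^{O(N\vartheta^2)}$ on the ellipse. By Bernstein's theorem [23, Theorem 8.2], some polynomial of degree $t$ approximates $P_N$ on $[0,1]$ within $2e^{-t\vartheta}/(e^\vartheta-1)$ times this bound. Take $\vartheta=\vartheta_0\sqrt{\ell/N}$ and $t=O_\beta(\ell/\vartheta)$. ∎

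## 5 Conclusion

A network can reproduce gradient descent on a smooth convex function with almost quadratically fewer consensus calls than the method has steps. The saving persists for momentum below $1/3$, shrinks at $1/3$, and disappears above it.

Our lower bound is restricted to linear-span algorithms and to $L_l\ge4L$, and we have not optimized the exponent in $\varepsilon\le N^{-9}$. The least number of gradients and the shortest messages compatible with the optimal number of rounds remain open.

## A Proof of Theorem 3.3

In both appendices, $\Delta=1-3\beta$.

### A.1 Choice of parameters

For an admissible triple, set
$$M=\Big\lceil\frac2r\ln\frac{32\sqrt N}{r^3\rho^N\varepsilon}\Big\rceil,\qquad J=\big\lceil(M+1)\log_2(54L_l)\big\rceil.\tag{11}$$

**Lemma A.1.** *For $D(\zeta)=(1-\zeta)(1-\beta\zeta)$ there is an admissible triple with $M=O(N\omega)$.*

*Proof.* If $\omega\ge1/2$, take $(\rho,\theta,r)=(1/4,1,1/4)$. Then $|D-1|\le9/16$ on $|\zeta|=\rho$, which implies (5). Since $\ell\le N$, we have $M=O(N)$.

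Now let $\omega<1/2$. By (3), $\Delta>-\omega^2$, so $\beta<1/2$. Put
$$\nu=\omega^2\big(\max\{\Delta,0\}+4\omega^2\big),\qquad\rho^2=1-\nu,\qquad\theta=\omega,\qquad r=\frac\nu{64\,\omega}.$$
Then $\ell/N\le\nu\le1/2$ and $r\le\theta$.

For $|\zeta|=\rho$, let $a=1-\zeta$ and $v=|a|^2$. We have $\operatorname{Re}a=(\nu+v)/2$ and $D=(1-\beta)a+\beta a^2$. Therefore
$$\operatorname{Re}D=\frac{1-\beta}2(\nu+v)+\frac\beta2(\nu+v)^2-\beta v\ \ge\ \frac\nu4+\frac\Delta2v+\frac\beta2v^2.$$
We bound the right side in three cases.

- If $\beta\le1/6$, then $\nu/\omega^2\le3\Delta$, so it is at least $\frac{\nu}{6\omega^2}(\omega^2+v)$.
- If $1/6<\beta\le1/3$, it is at least $\frac\Delta4(\omega^2+v)+\omega^4+\frac{v^2}{12}\ge\frac14(\Delta+\omega^2)(\omega^2+v)$.
- If $\beta>1/3$, it is at least $\omega^4-\frac12\omega^2v+\frac16v^2\ge\frac18\omega^2(\omega^2+v)$.

In every case $\operatorname{Re}D\ge\frac\nu{32\omega^2}(\omega^2+v)$. Since $|D|^2\le4v$, condition (5) follows.

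Finally, $\ln\rho^{-N}\le\nu N$, $\ln N\le\ell\le\nu N$ and $1/r=O(N)$. Hence $M=O(\nu N/r)=O(N\omega)$. ∎

### A.2 Consensus iterations

**Lemma A.2.** *For any admissible triple and $J$ as in (11), the outputs $x_i\in\mathcal H$ satisfy*
$$\Big(\frac1n\sum_i\|x_i-X(g^\circ)\|^2\Big)^{1/2}\le\frac{16}\theta\,2^{-M}\sqrt N\,R.$$

*Proof.* Give lists the norm $\|g\|_\sigma^2=\sum_t\sigma^{2t}\|g_t\|^2$, where $\sigma=1/(27L_l)$. For a matrix, let $|\cdot|$ be the root mean square of this norm over its rows. Let $\mathcal T_i$ be the map computed by node $i$ in steps 1 and 2. The list $g^\circ$ is a fixed point of $\frac1n\sum_i\mathcal T_i$.

Since $\|Q\|\le1$, the coefficient of $g_s$ in $y_t$ has norm at most $1+2(t-s)\le3^{t-s}$ for $s<t$. By Young's convolution inequality, $\mathcal T_i$ is Lipschitz with constant at most
$$L_l\sum_{m\ge1}(3\sigma)^m\le\frac18.$$

Put $E_j=|\mathbf U^j-\mathbf 1g^\circ|$. The matrices $\mathbf U^{j+1}$ and $\mathbf G^{j+1}$ have the same average row, which is within $E_j/8$ of $g^\circ$. Adding the disagreement left by the consensus call gives, for $j\ge1$,
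$$E_{j+1}\le\frac{E_j}8+\frac18\Big(E_j+\frac{E_j+E_{j-1}}8\Big)=\frac{17E_j+E_{j-1}}{64}.$$
Assumption 3.2 gives $|\mathbf G^1|\le B:=2\sqrt NL_lR$. Hence $E_0\le8B/7$ and $E_1\le(E_0+B)/8\le B$. By induction, $E_j\le2^{1-j}B$.

The map $X$ is linear, and
$$\|X(g)\|\le\frac2\theta\sum_t\|g_t\|\le\frac4\theta\,\sigma^{-M}\|g\|_\sigma.$$
The error in question is therefore at most $\frac{16}\theta(27L_l)^{M+1}2^{-J}\sqrt NR$. Substituting $J$ completes the proof. ∎

### A.3 Combining the estimates

We have $\|\nabla\Phi(0)\|\le\sqrt NR$. By Lemmas 2.1 and A.2, the root mean square error in $\mathcal H$ is at most
$$32\,r^{-3}e^{-rM/2}\sqrt NR\le\rho^N\varepsilon R.$$
Removing the weights gives (10). The number of rounds is $JT$, so Lemma A.1 proves Theorem 3.3. ∎

*Proof of Proposition 4.2.* Lemmas 2.1 and A.2 hold unchanged for $\Phi(y)=\sum_k\rho^{2k}f^k(y^k)$. Put $y^k=x^{k-1}$, $g^k=\nabla f^k(y^k)$ and $w^k=y^k-g^k$. Then (4) holds with $w$ in place of $x_*$ and
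$$D=1/P,\qquad P(\zeta)=1-\gamma+\frac\gamma{1-\zeta}.$$
Take $\theta=\min\{1/2,\sqrt{\ell/(\gamma N)}\}$, $\rho^2=1-\gamma\theta^2$ and $r=\theta/3$. For $|\zeta|=\rho$,
$$\operatorname{Re}P=1-\frac\gamma2+\frac{\gamma^2\theta^2}{2|1-\zeta|^2}\ge\frac16\big(1+\theta^2|P|^2\big).$$
Dividing by $|P|^2$ gives (5). Since $\ln\rho^{-N}\le\ell$, formula (11) gives $M=O(\ell/\theta)$, and the nodes obtain $w$ with accuracy (10). They recover $x$ from $x^k=(1-\gamma)x^{k-1}+\gamma w^k$. This filter has nonnegative coefficients with sum at most one, so it does not increase the error. ∎

## B Proof of Theorem 3.4

We take $L=R=1$ and let $N$ exceed a large absolute constant. We first prescribe a trajectory that travels through $\Omega(N\omega)$ coordinates. We then build a convex function on which (2) follows it.

### B.1 A traveling trajectory

For integers $j\ge0$ and $t\in[0,1]$, consider the arcs
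$$\tfrac12(1-t)^2e_j+\big(\tfrac12+t-t^2\big)e_{j+1}+\tfrac12t^2e_{j+2}.$$
They join into a curve with Lipschitz derivative. Its points have coordinate sum one. Its derivative is nonzero with coordinate sum zero, so it is never radial.

Project this curve onto the unit sphere and parametrize it by arc length, obtaining $u(t)$, $t\ge0$. All arcs are congruent. Hence there are absolute constants $l_0$ and $K$ such that $u'$ is $K$-Lipschitz and $u(t)$ is supported on $\{j,j+1,j+2\}$, where $j=\lfloor t/l_0\rfloor$. The identity
$$\|u(t+h)-u(t)\|^2=h^2-\tfrac12\iint_{[t,t+h]^2}\|u'(a)-u'(b)\|^2\,da\,db$$
gives
$$1-\frac{h^2}2\le\langle u(t+h),u(t)\rangle\le1-\frac{h^2}2+\frac{K^2h^4}{24}.\tag{12}$$

Let $\delta=N^{-7}$ and $\alpha=c\,\omega$ for a small absolute constant $c$. By (3), $\omega^2\le|\Delta|+\sqrt{\ell/N}\le3$, so we may assume $2\alpha<l_0$. Set $\nu=\ell/(6N)$ if $\Delta\ge-\frac12\sqrt{\ell/N}$, and $\nu=0$ otherwise. Define $p^{-1}=p^0=0$ and, for $1\le k\le N$,
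$$p^k=\delta(1+\nu)^{-k}u(k\alpha),\qquad q^k=p^{k-1}+\beta(p^{k-1}-p^{k-2}).$$
Since $\varepsilon\le N^{-9}$,
$$\|p^N\|\ge\varepsilon^{7/9}\varepsilon^{1/6}>\varepsilon.\tag{13}$$

**Lemma B.1.** *If $c$ is small enough, there is an absolute $c_1>0$ such that*
$$\langle q^k-p^k,p^k\rangle\ge c_1\frac\ell N\|p^k\|^2\qquad\text{for }k\ge3.$$

*Proof.* By (12) and $\nu\le1/6$,
$$\frac{\langle q^k-p^k,p^k\rangle}{\|p^k\|^2}\ge\nu\big(1-\beta(1+\nu)\big)-\frac{1+\nu}2\,\Delta\alpha^2-K^2\alpha^4.$$

Suppose $\Delta\ge-\frac12\sqrt{\ell/N}$. Then $\beta\le1/2$, $\Delta\omega^2\le\ell/N$ and $\omega^4\le3\ell/N$. The right side is at least $(\frac5{72}-c^2-3K^2c^4)\,\ell/N$.

Otherwise $\nu=0$, $\Delta<0$ and $|\Delta|\le\omega^2\le3|\Delta|$. For small $c$, the right side is at least
$$\alpha^2|\Delta|\big(\tfrac12-3K^2c^2\big)\ge\frac{c^2\Delta^2}4\ge\frac{c^2\ell}{16N}.\qquad∎$$

### B.2 The objective

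Write points as $(s,z)$, where $z$ has the finitely many coordinates used above and the scalar $s$ serves as a clock. Put $\mu=1/(2N^2)$ and
$$F_0(s,z)=\frac\mu2\big((s-1)^2+\|z\|^2\big).$$

**The clock.** Run (2) on $\frac\mu2(s-1)^2$. Let $s_k$ be its query points and $v_k$ the increments of its iterates, so that $v_k=\beta v_{k-1}+\mu(1-s_k)$. By induction, for $k\le N$,
$$0\le v_k\le k\mu,\qquad0\le s_k\le\mu k(k+1)/2\le1/2.$$
Therefore $s_{k+1}-s_k=\mu(1-s_k)+\beta v_k\ge\mu/2$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\phi(0)=1$. The functions $\phi_k(s)=\phi(4(s-s_k)/\mu)$ have disjoint supports, and $\phi_k'(s_k)=0$.

**One term for each step.** Let $h$ be the even $C^1$ function with $h(0)=0$ defined as follows. Its derivative equals $t$ on $[0,10\delta]$, decreases linearly to zero on $[10\delta,10\delta+1]$, and vanishes afterwards. Then $0\le h\le10\delta$, $|h'|\le10\delta$, and $-10\delta\le h''\le1$ almost everywhere.

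Put $d_k=q^k-p^k-\mu q^k$ and $a_k=d_k/\|d_k\|$, with $a_k=e_0$ if $d_k=0$. Note that $\|q^k\|\le3\delta$ and $\|d_k\|\le5\delta$. Define
$$H_k(s,z)=\eta_k\,\phi_k(s)\,h\big(\langle a_k,z\rangle+\xi_k\big),$$
where

- for $k=1,2$: $\eta_k=1/2$ and $\xi_k=2\|d_k\|-\langle a_k,q^k\rangle$;
- for $k\ge3$: $\eta_k=\|d_k\|^2/\langle d_k,q^k\rangle$ and $\xi_k=0$.

For $k\ge3$ we have $\|q^k\|\le4\|p^k\|$ and $\|d_k\|\le6\|p^k\|$. Lemma B.1 gives
$$\langle d_k,q^k\rangle-\|d_k\|^2=\langle q^k-p^k-\mu q^k,\ p^k+\mu q^k\rangle\ge\big(c_1\ell/N-O(\mu)\big)\|p^k\|^2.$$
Since $\langle d_k,q^k\rangle\le24\|p^k\|^2$, we get $0<\eta_k\le1-2\mu$ for large $N$. By construction, for every $k$,
$$\nabla H_k(s_k,q^k)=(0,d_k).\tag{14}$$

The gradient of $H_k$ is Lipschitz. Almost everywhere, the $zz$-block of its Hessian has eigenvalues in $[-10\delta,1-2\mu]$. The other blocks have norm $O(\delta/\mu^2)=O(\mu/N)$. The supports of the $H_k$ are disjoint, so any sum $H$ of distinct terms satisfies
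$$-\frac\mu6I\preceq\nabla^2H\preceq\Big(1-\frac{11\mu}6\Big)I.\tag{15}$$

Thus $f=F_0+\sum_kH_k$ is strongly convex and $1$-smooth. By (14) and induction, method (2) on $f$ queries the points $(s_k,q^k)$, and the $z$-part of $x^k$ is $p^k$.

### B.3 The network

Let $b=\lfloor1/(20\lambda)\rfloor$, $m=\lfloor\log_2L_l\rfloor-1\ge1$ and $n=2^{m+1}b$. A *phase* contains $mb$ active rounds, indexed lexicographically by pairs $(j,i)$ with $0\le j<m$ and $0\le i<b$. Each active round is followed by $\tau-1$ rounds with no edges and $\mathbf W=I$. Phases repeat forever.

In the active round $(j,i)$, put
$$S=\{1,\dots,2^j(b+i)\},\qquad S'=\{1,\dots,2^j(b+i+1)\}.$$
The graph is the union of a clique on $S'$ and a clique on the complement $S^c$. Within a phase, each $S'$ is the next $S$. The mixing matrix is $\mathbf W=\frac12(\Pi_{S'}+\Pi_{S^c})$, where $\Pi_U$ replaces the entries in $U$ by their mean.

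**Lemma B.2.** *This sequence satisfies Assumption 3.1.*

*Proof.* The matrix $\mathbf W$ is symmetric, positive semidefinite and doubly stochastic. Take $v\perp\mathbf 1$. Let $m_1,m_2$ be its means on $S'$ and $S^c$, and let $V_1,V_2$ be the corresponding sums of squared deviations. Then $v^\top(I-\mathbf W)v=(V_1+V_2)/2$.

The cliques share $2^j$ nodes, so $2^j(m_1-m_2)^2\le2(V_1+V_2)$. Since $|S|\le2^{j+1}b$,
$$\|v\|^2\le\|v-m_2\mathbf 1\|^2\le V_2+2V_1+2|S|(m_1-m_2)^2\le10b\,(V_1+V_2).$$
The spectral gap is therefore at least $1/(20b)\ge\lambda$. Any $\tau$ consecutive rounds contain exactly one active round. ∎

### B.4 Counting the rounds

Let $j_k=\lfloor k\alpha/l_0\rfloor$ and assign step $k$ to block $\lfloor j_k/3\rfloor$. Since $2\alpha<l_0$, steps $1$ and $2$ lie in block $0$, and $a_k$ is supported on $\{j_k-1,\dots,j_k+2\}$. Hence block $t$ involves only the coordinates $3t-1,\dots,3t+4$.

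Let $H_{\rm even}$ and $H_{\rm odd}$ be the sums of the $H_k$ over even and odd blocks. Define
$$f_i=\frac{F_0}3+\begin{cases}2^{m+1}\big(F_0/3+H_{\rm even}\big),&i\le b,\\0,&b<i\le n/2,\\2\big(F_0/3+H_{\rm odd}\big),&i>n/2.\end{cases}$$
Their average is $f$. By (15), each $f_i$ is strongly convex and $L_l$-smooth. All are minimized at $(1,0)$, so Assumption 3.2 holds with $R=1$.

Let $\mathcal E_t$ be the subspace of points with $z_j=0$ for all $j>t$. For $k\ge3$, the gradient of $H_k$ vanishes whenever $\langle a_k,z\rangle=0$. Distinct blocks of equal parity involve disjoint coordinates. Consequently, for every $t\ge0$:

- gradients of nodes $i\le b$ map $\mathcal E_{6t+4}$ into itself;
- gradients of nodes $i>n/2$ map $\mathcal E_{6t+1}$ into itself;
- gradients of the remaining nodes preserve both subspaces.

Suppose that all nodes hold subspaces of $\mathcal E_{6t+1}$ at the start of phase $t$. This is true for $t=0$. In an active round, a node outside $S'$ has neighbors only in $S^c$. By induction over the phase, the nodes outside the current $S$ stay within $\mathcal E_{6t+1}$. The nodes $i>n/2$ never enter $S'$, so they stay within $\mathcal E_{6t+1}$ throughout the phase. All nodes therefore end the phase within $\mathcal E_{6t+4}\subset\mathcal E_{6(t+1)+1}$.

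Let $t_*=\lfloor j_N/6\rfloor$. By (3), $\omega^2\ge\ell/(2N)$, so for large $N$ we have $t_*\ge1$ and $t_*=\Omega(N\omega)$. During the first $t_*$ phases, every possible output lies in $\mathcal E_{6t_*-2}$. The vector $p^N$ is supported on coordinates $j\ge j_N\ge6t_*$. By (13), every such output is at distance at least $\|p^N\|>\varepsilon$ from $x^N$. These phases last
$$\tau\,b\,m\,t_*=\Omega\big(\chi\ln(2L_l)\,N\omega\big)$$
rounds, which proves Theorem 3.4. ∎
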